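# A short proof of Lenk's convergence rates for Bayesian cosine series regression

Claude

*Autonomous unpublished manuscript*

**Summary.** Lenk (1999) bounded the integrated variance and the uniform bias of the Bayes estimator in semiparametric regression with a cosine series prior. His theorem assumes an equally spaced design, known regression and smoothing parameters and Fourier coefficients that decay at a geometric or algebraic rate. This paper gives a short, self-contained proof of all six of his bounds. The estimator shrinks each low frequency cosine and does not enlarge any cosine, so one elementary sum controls both the variance and the bias. The proof needs only continuity of the regression function in place of Lipschitz continuity, and an algebraic decay exponent above 1 in place of one above 2.

*Keywords*: Aliasing; Fourier series; Rates of convergence; Smoothing

## 1. Introduction

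The subject of this paper is the accuracy of the Bayes estimator of $g$ in the model

$$y_i=d_i'\beta+g(x_i)+\epsilon_i\qquad\text{for } i=1,\ldots,n. \tag{1}$$

Here the vectors $d_i$ are known, the points $x_i$ lie in $[0,1]$ and the errors are independent $N(0,\sigma^2)$ variables. The intercept belongs to $\beta$, so $g$ has integral 0 and the expansion

$$g=\sum_{k=1}^{\infty}\theta_k\phi_k,\qquad \phi_k(x)=2^{1/2}\cos(\pi kx),\qquad \theta_k=\int_0^1 g(x)\,\phi_k(x)\,\mathrm dx. \tag{2}$$

Lenk (1999) gave the coefficients independent $N\{0,\tau^2\exp(-\gamma c_k)\}$ priors, where

$$c_k=\begin{cases}k&\text{for the geometric smoother,}\\ \log(k)&\text{for the algebraic smoother.}\end{cases} \tag{3}$$

His theorem 1 gives two rates for the integrated variance of the conditional posterior mean and four for its bias. His proof divides the bias into three sums and treats the error in each sample Fourier coefficient as a quadrature error. It then makes eight integral comparisons, using two logarithmic antiderivatives and a beta integral. I know of no other proof of the theorem.

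The closest later work is by Gugushvili *et al.* (2018), who obtained $L^2$ contraction rates for truncated Gaussian series priors with observations on a grid. They used aliasing to bound the error in each sample coefficient, and they took the rates for the resulting sums from Knapik *et al.* (2011). Tsybakov (2009), section 1.7, also works coefficient by coefficient, for trigonometric projection estimators.

The present proof does not estimate the errors in the sample coefficients. It applies the estimator to one cosine at a time and observes that the result is never larger, in supremum norm, than that cosine. Consequently the bias has only two parts, one on each side of a cut-off frequency. The variance is bounded by the same two parts with a different exponent, and all six rates are read from a single sum.

Both devices are borrowed. Following each frequency to its alias is the classical way to bound the error of Chebyshev interpolation by twice the sum of the absolute values of the neglected coefficients (see Trefethen (2013), chapter 4, for the aliasing identities). Splitting a sum where the prior variance crosses the noise level is also standard, and appears in section 8 of Knapik *et al.* (2011). The contribution here is the reduction of Lenk's theorem to these two observations. No result from these sources is assumed.

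Section 2 defines the estimator and states the theorem, and Section 3 comments on the argument. The complete proof occupies Appendix A.

## 2. Conditional inference

Fix $\beta$ and $\sigma>0$ at their true values, and fix $\tau>0$ and $\gamma$. Suppose that the prior series is truncated after $K<n$ terms and that $x_i=(2i-1)/2n$. The estimator in equations (7)–(9) of Lenk (1999), which is the posterior mean of $g$, is

$$\tilde g(x)=\sum_{k=1}^{K}w_k\hat\theta_k\,\phi_k(x), \tag{4}$$

where

$$w_k=\frac{n\tau^2}{n\tau^2+\sigma^2\exp(\gamma c_k)},\qquad \hat\theta_k=\frac1n\sum_{i=1}^{n}(y_i-d_i'\beta)\,\phi_k(x_i). \tag{5}$$

Expectations and variances below are taken under model (1) with $g$ fixed.

Working on $[0,1]$ loses nothing. An affine change of variable turns Lenk's estimator on $[a,b]$ into estimator (4), with $\tau^2/(b-a)$ in place of $\tau^2$. The Fourier coefficients and the integrated variance change only by constant factors.

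The conclusions of the next theorem are those of Lenk's theorem 1. Its hypotheses are weaker in two places: Lenk required Lipschitz continuity in (c), and $\rho>2$ for the algebraic smoother in (d).

**Theorem 1.** Let $\tilde g$ be defined by equations (4) and (5), with $g$ as in equation (2), and suppose that the following conditions hold.

(a) The design points are $x_i=(2i-1)/2n$ for $i=1,\ldots,n$.

(b) The truncation point is $K=n-1$.

(c) The function $g$ is continuous on $[0,1]$.

(d) For some positive $C$, $M$ and $\rho$, we have $|\theta_k|\leqslant C\exp(-\rho c_k)$ whenever $k>M$. In the algebraic case $\rho>1$.

(e) The prior has $\gamma>0$ in the geometric case and $\gamma>1$ in the algebraic case.

Then, as $n\to\infty$,

$$\int_0^1\operatorname{var}\{\tilde g(x)\}\,\mathrm dx=\begin{cases}O\{\log(n)/n\}&\text{(geometric),}\\ O(n^{-(1-1/\gamma)})&\text{(algebraic),}\end{cases}$$

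and

$$\sup_{0\leqslant x\leqslant1}|E\{\tilde g(x)\}-g(x)|=\begin{cases}O\{\log(n)/n\}&\text{(geometric, }\rho\geqslant\gamma),\\ O(n^{-\rho/\gamma})&\text{(geometric, }\rho<\gamma),\\ O(n^{-(\gamma-1)/\gamma})&\text{(algebraic, }\rho\geqslant\gamma),\\ O(n^{-(\rho-1)/\gamma})&\text{(algebraic, }\rho<\gamma).\end{cases}$$

Appendix A contains the proof.

## 3. Discussion

Lenk used Lipschitz continuity in the quadrature step, where $|g(x_i)\phi_k(x_i)-g(x)\phi_k(x)|$ is replaced by $\sup|\phi_k|\,|g(x_i)-g(x)|$. As printed, that step omits the variation of $\phi_k$ within a cell of the design, which is not small when $k$ is comparable with $n$. The present proof has no such step, and it confirms the rates that he stated.

The argument also improves the bias bounds when $\rho>\gamma$. Under the conditions of theorem 1, inequality (10) below bounds the bias by a constant multiple of the sum $S(\rho)$ in equation (7). For the geometric smoother, the first part of $S(\rho)$ is $O(n^{-1})$ and the second is $O(n^{-\rho/\gamma})$, so the bias is $O(n^{-1})$. For the algebraic smoother, the two parts are $n^{-1}\sum_{k\leqslant n^{1/\gamma}}k^{\gamma-\rho}$ and $O(n^{-(\rho-1)/\gamma})$. The bias is therefore $O(n^{-(\rho-1)/\gamma})$ if $\rho<\gamma+1$, $O\{\log(n)/n\}$ if $\rho=\gamma+1$ and $O(n^{-1})$ if $\rho>\gamma+1$.

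Like the original theorem, these results are upper bounds for the equally spaced design with $\beta$, $\sigma$, $\tau$ and $\gamma$ held fixed. They do not cover irregular designs or the hierarchical estimator that averages over these parameters.

## Appendix A: Proof of theorem 1

The proof begins with one property of the design. For $j\geqslant1$ and $1\leqslant k<n$, put

$$G_{jk}=\frac1n\sum_{i=1}^n\phi_j(x_i)\,\phi_k(x_i)=A(j-k)+A(j+k),\qquad A(l)=\frac1n\sum_{i=1}^n\cos(\pi lx_i).$$

Clearly $|A(l)|\leqslant1$ and $A(0)=1$. For an integer $l$, the sum

$$2n\sin\left(\frac{\pi l}{2n}\right)A(l)=\sum_{i=1}^n\left[\sin\left(\frac{\pi li}{n}\right)-\sin\left\{\frac{\pi l(i-1)}{n}\right\}\right]$$

telescopes to $\sin(\pi l)=0$, so $A(l)=0$ unless $2n$ divides $l$. For fixed $j$, the integers $j\pm k$ with $1\leqslant k<n$ are distinct and differ by less than $2n$, so at most one of them is a multiple of $2n$. If $j<n$, that one is $j-j=0$. Hence, with $\delta_{jk}$ the Kronecker delta,

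$$\sum_{k<n}|G_{jk}|\leqslant1\quad\text{for every }j,\qquad\qquad G_{jk}=\delta_{jk}\quad\text{for }j<n. \tag{6}$$

Extend definition (3) to real subscripts, and define the cut-off $m$ by $\exp(\gamma c_m)=n$. Thus $m=\log(n)/\gamma$ in the geometric case and $m=n^{1/\gamma}$ in the algebraic case. By condition (e), $1\leqslant m<n$ for large $n$. The variance and the bias will both be bounded by

$$S(r)=\frac1n\sum_{1\leqslant k\leqslant m}\exp\{(\gamma-r)c_k\}+\sum_{k>m}\exp(-rc_k). \tag{7}$$

The only facts needed about the weights are immediate from equation (5):

$$0<w_k<1,\qquad w_k\leqslant\frac{n\tau^2}{\sigma^2}\exp(-\gamma c_k),\qquad 1-w_k\leqslant\frac{\sigma^2}{n\tau^2}\exp(\gamma c_k). \tag{8}$$

*Variance.* By expression (6), $\operatorname{var}(\hat\theta_k)=\sigma^2G_{kk}/n=\sigma^2/n$. The $\phi_k$ are orthonormal on $[0,1]$. Using $w_k^2\leqslant1$ for $k\leqslant m$, and $w_k^2\leqslant w_k$ with expression (8) for $k>m$, gives

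$$\int_0^1\operatorname{var}\{\tilde g(x)\}\,\mathrm dx=\frac{\sigma^2}{n}\sum_{k<n}w_k^2\leqslant\max(\sigma^2,\tau^2)\,S(\gamma). \tag{9}$$

*Bias.* Enlarge $C$ so that the bound in condition (d) holds for every $k\geqslant1$. Series (2) then converges absolutely and uniformly, and its sum equals $g$ everywhere because both are continuous. Therefore $E(\hat\theta_k)=\sum_j\theta_jG_{jk}$, and

$$E(\tilde g)-g=\sum_{j=1}^{\infty}\theta_j(\psi_j-\phi_j),\qquad\text{where }\psi_j=\sum_{k<n}w_kG_{jk}\phi_k.$$

By expression (6), $\psi_j=w_j\phi_j$ for $j\leqslant m$, and $|\psi_j|\leqslant2^{1/2}$ for every $j$. So, for all $x$,

$$\begin{aligned}|E\{\tilde g(x)\}-g(x)|&\leqslant2^{1/2}\sum_{j\leqslant m}(1-w_j)|\theta_j|+2^{3/2}\sum_{j>m}|\theta_j|\\&\leqslant2^{1/2}C\max(\sigma^2/\tau^2,\,2)\,S(\rho),\end{aligned} \tag{10}$$

where the second line uses expression (8) and condition (d).

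*Rates.* Because $c_k\geqslant0$, the function $S$ is non-increasing. It is therefore enough to bound $S(r)$ for $r=\gamma$ and $r=\min(\rho,\gamma)$. For these values $r\leqslant\gamma$, so every term in equation (7), counting the factor $1/n$ in the first part, is at most $\exp(-rc_m)=n^{-r/\gamma}$.

In the geometric case, the second part of $S(r)$ is a geometric series with ratio $\exp(-r)<1$. If $r<\gamma$, the first part, read backwards, is a geometric series with ratio $\exp(r-\gamma)<1$. If $r=\gamma$, it is at most $m/n$. Thus

$$S(r)=O(n^{-r/\gamma})\quad\text{for }r<\gamma,\qquad\qquad S(\gamma)=O\{\log(n)/n\}.$$

In the algebraic case $r>1$ and $n^{-r/\gamma}=m^{-r}$, so

$$S(r)\leqslant m\cdot m^{-r}+m^{-r}+\int_m^\infty t^{-r}\,\mathrm dt=O(m^{1-r})=O(n^{-(r-1)/\gamma}).$$

Substituting these bounds in inequalities (9) and (10) gives the six rates. ∎
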